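\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\qed}{\hfill$\square$}
\newcommand{\ve}[1]{\boldsymbol{#1}}
\newcommand{\Ben}{{\cal B}}
\newcommand{\zv}{z_{\rm v}}
\newcommand{\zc}{z_{\rm c}}
\newcommand{\ze}{z_{\rm e}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{On Moments of Every Positive Order of the Undetected Error Probability of the Sparse Bernoulli Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the undetected error probability $P_U$, on a binary symmetric channel with crossover probability $0<\epsilon<1/2$, of a parity check matrix with i.i.d.\ entries, fixed design rate and constant mean row weight. Wadayama analyzed the first two moments of $P_U$. Here the exponent of $E[P_U^s]$ is determined for every real $s>0$, with no further condition on the parameters. It is the maximum of an explicit functional over the endogenous fixed points of a reweighted density evolution, that is, over the fixed points whose messages are determined by the underlying tree. The exponent of the probability of drawing a poor matrix follows at each threshold given by a derivative of the moment exponent. The variance of $P_U$ is shown to exceed the squared mean by an exponential factor.
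\end{abstract}

\section{Introduction}

When a parity check matrix is drawn at random, its undetected error probability $P_U$ is a random variable, and a designer needs to know how it is distributed. The usual starting point is the average weight distribution, which Litsyn and Shevelev \cite{LS} computed for several sparse ensembles. For the Bernoulli ensemble, Wadayama \cite{Wad} derived from it the exponent of $E[P_U]$, and also found a formula for the variance of $P_U$. Related work treats second moments of the weight distribution of regular LDPC codes \cite{Rat} and higher integer moments for dense random codes \cite{LM}.

For a sparse ensemble, two moments say little about the distribution. Both are dominated by exponentially rare matrices, as Corollary~\ref{cor:var} will show. The matrices that lie between the typical ones and those dominating the mean are described by the moments of order $0<s<1$. These cannot be computed by counting tuples of codewords.

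Statistical physics offers a prediction for such moments, through the non-rigorous cavity method for large deviations of Rivoire \cite{Riv}, applied to LDPC codes in \cite{MR}. The spin system behind $P_U$ is a diluted ferromagnet with multi-spin interactions. The cavity formula for the typical free energy was proved for pair interactions by Dembo and Montanari \cite{DM}. For multi-spin interactions, Barbier, Chan and Macris \cite{BCM} proved concentration of overlaps and left the formula open. The typical rank of a sparse matrix, which corresponds to $\epsilon=1/2$, was determined in \cite{CEG}. These rigorous results concern typical graphs, whereas a moment of order $s>0$ is governed by atypical ones.

In this paper, the exponent of $E[P_U^s]$ for the Bernoulli ensemble with constant mean row weight is determined for every real $s>0$ (Theorem~\ref{main}). The orders $s=1$ and $s=2$ give the exponents of the mean and the variance studied in \cite{Wad}. We know of no earlier proof of such a formula for this ensemble at a non-integer order. The formula is a maximum over the fixed points of a density evolution that have a property called endogeny. The main difficulty is to show that the matrices dominating a moment produce fixed points with this property. Negative orders are not treated.

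\section{Moments of undetected error probability}

\subsection{Notation}

Logarithms are natural. Let $H$ be an $m\times n$ binary matrix with code $C(H)$, and let $\ve e$ have i.i.d.\ entries with $\Pr[e_i=1]=\epsilon\in(0,1/2)$. Put
\[
P_U(H)=\Pr[H\ve e^t=0,\ \ve e\ne0],\qquad Z(H)=\Pr[H\ve e^t=0]=P_U(H)+(1-\epsilon)^n .
\]
In a Tanner graph, columns are called variables and rows are called checks. Multiple edges are allowed, and a matrix entry is the edge multiplicity modulo 2. We write $Z(G)$ for $Z$ of the matrix of a graph $G$.

\begin{lemma}\label{del}
Deleting a row or a column multiplies $Z$ by a factor in $[1,2]$. In particular, $2^{-m}\le Z\le1$, and changing one row changes $\ln Z$ by at most $\ln2$.

(Proof) Let $w$ denote Hamming weight. For every $\ve y$,
\[
\Pr[H\ve e^t=\ve y^t]=2^{-m}\sum_{\ve u\in F_2^m}(-1)^{\ve u\ve y^t}(1-2\epsilon)^{w(\ve uH)}\le Z(H).
\]
Deleting a row adds one probability of this form to $Z(H)$. If $H'$ is $H$ without the column $\ve c^t$, then $Z(H)=(1-\epsilon)Z(H')+\epsilon\Pr[H'\ve e^t=\ve c^t]$, which lies between $Z(H')/2$ and $Z(H')$. \qed
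\end{lemma}

\subsection{Bernoulli ensemble}

Fix $k>0$ and $0<R<1$, and put $\alpha=1-R$ and $m=\lfloor\alpha n\rfloor$. In the Bernoulli ensemble $\Ben_{m,n,k}$, the entries are independent and equal to 1 with probability $p=k/n$. Let $G_n$ be the Tanner graph on $n$ variables and $m$ checks whose edge multiplicities are independent Poisson variables of mean $k/n$.

\begin{lemma}\label{poi}
For fixed $s>0$, the quantities $E_{\Ben_{m,n,k}}[P_U^s]$, $E_{\Ben_{m,n,k}}[Z^s]$ and $E[Z(G_n)^s]$ agree up to bounded factors as $n\to\infty$.

(Proof) Let $H'$ consist of the first $n-1$ columns of $H$. If the last column is zero, then $P_U(H)\ge\epsilon Z(H')$. Hence $(1-p)^m\epsilon^sE[Z^s]\le E[P_U^s]\le E[Z^s]$, and $(1-p)^m\to e^{-\alpha k}$.

An entry of the matrix of $G_n$ is 1 with probability $(1-e^{-2p})/2=p-O(n^{-2})$. Flipping the entries independently with a suitable probability $O(n^{-2})$ therefore produces $\Ben_{m,n,k}$. The number $N$ of flips is independent of $G_n$, and $E[2^{\pm sN}]=\Theta(1)$. Each flip changes $Z$ by at most a factor 2. \qed
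\end{lemma}

\subsection{Reweighted density evolution}

For arguments in $[0,1]$, with empty products equal to 1, define
\begin{gather*}
\zv(u_1,\dots,u_D)=(1-\epsilon)\prod_a\frac{1+u_a}2+\epsilon\prod_a\frac{1-u_a}2,\qquad
\zc(t_1,\dots,t_K)=\frac{1+\prod_it_i}2,\qquad \ze(t,u)=\frac{1+tu}2,\\
g(u_1,\dots,u_D)=\frac{(1-\epsilon)\prod_a(1+u_a)-\epsilon\prod_a(1-u_a)}{(1-\epsilon)\prod_a(1+u_a)+\epsilon\prod_a(1-u_a)} .
\end{gather*}
The function $g$ is the belief propagation update at a variable.

\begin{definition}
Fix $s>0$, and let $\mu$ be a probability measure on $[0,1]$. Let $t,t_1,t_2,\dots$ have law $\mu$, and let $K$ and $D$ be Poisson with means $k$ and $\alpha k$, all independent. Put $u=t_1\cdots t_K$, and let $u_1,u_2,\dots$ be further independent copies of $u$. Define
\begin{gather}
W=E\Big[\Big(\frac{1+u}2\Big)^s\Big],\qquad X=E[\ze(t,u)^s],\qquad V=E\big[\zv(u_1,\dots,u_D)^sW^{-D}\big],\nonumber\\
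\Phi_s(\mu)=\ln V+\alpha\ln W-\alpha k\Big(\frac XW-1\Big).\label{Phi}
\end{gather}
We call $\mu$ a \emph{fixed point} if, for every continuous $f$,
\begin{equation}\label{fp}
\int f\,d\mu=V^{-1}E\big[\zv(u_1,\dots,u_D)^sW^{-D}f(g(u_1,\dots,u_D))\big].
\end{equation}
\end{definition}

The quantities $W,X,V$ are weakly continuous in $\mu$, and $2^{-s}\le W\le1$.

Consider the random tree rooted at a variable in which every variable has ${\rm Poisson}(\alpha k)$ check children and every check has ${\rm Poisson}(k)$ variable children. Let ${\sf P}_L$ be the law of its generations $0,\dots,2L$, up to isomorphism. In such a tree $T$, the variables of generation $2L$ are \emph{boundary} variables and the other variables are \emph{inner}. Let $n_T$ be the number of inner variables and $m_T$ the number of checks.

Give the variables independent signs, with mean $1-2\epsilon$ at inner variables and mean $t_i$ at the boundary variable $i$. Let $z_T(\ve t)$ be the probability that the signs around every check have product 1. Let $g_T(\ve t)$ be the mean of the root sign given this event. Define
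\begin{equation}\label{rho}
\rho^\mu_L(T,d\ve t)={\sf P}_L(T)\,V^{-n_T}W^{-m_T}z_T(\ve t)^s\prod_i\mu(dt_i).
\end{equation}
The measure $\rho_1^\mu$ always has mass one, and (\ref{fp}) says that $g_T$ has law $\mu$ under it.

Let $T'$ be a truncation of $T$ at an even generation, and let $T_i$ be the subtrees below the boundary variables of $T'$. Conditioning on the checks in the $T_i$ gives
\begin{equation}\label{fact}
z_T=z_{T'}\big((g_{T_i})_i\big)\prod_iz_{T_i},\qquad g_T=g_{T'}\big((g_{T_i})_i\big).
\end{equation}
Thus, if $\mu$ is a fixed point, the map $(T,\ve t)\mapsto(T',(g_{T_i})_i)$ sends $\rho^\mu_{L+1}$ to $\rho^\mu_L$. In that case every $\rho^\mu_L$ is a probability measure, and
\[
v_L(\mu)=E_{\rho_L^\mu}\big[\Var(g_T(\ve t)\mid T)\big]
\]
is nonincreasing in $L$.

\begin{definition}
A fixed point $\mu$ is \emph{endogenous} if $v_L(\mu)\to0$ as $L\to\infty$.
\end{definition}

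In words, the tree alone determines the message at its root. This is the notion of Aldous and Bandyopadhyay \cite{AB}, applied to a reweighted tree.

\subsection{Exponent of the moments}

\begin{theorem}\label{main}
Let $k>0$, $0<R<1$ and $0<\epsilon<1/2$ be fixed. For every real $s>0$, the limit
\[
\Lambda(s)=\lim_{n\to\infty}\frac1n\ln E_{\Ben_{m,n,k}}[P_U^s]
\]
exists, and
\begin{equation}\label{formula}
\Lambda(s)=\max\{\Phi_s(\mu):\ \mu\text{ is an endogenous fixed point}\}.
\end{equation}
In particular, an endogenous fixed point exists and the maximum is attained.

(Proof) See Appendix. \qed
\end{theorem}

At integer orders the formula becomes finite-dimensional. For a law $q$ on $\{\pm1\}^s$ and $S\subseteq\{1,\dots,s\}$, let $q_S$ be the probability that $\prod_{l\in S}\sigma_l=-1$. Let $q^0$ be the law of $s$ independent signs of mean $1-2\epsilon$, and put
\[
\Theta_s(q)=-{\rm KL}(q\|q^0)+\alpha\ln\Big(2^{-s}\sum_Se^{-2kq_S}\Big).
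\]

\begin{corollary}\label{cor:int}
For a positive integer $s$, we have $\Lambda(s)=\max_q\Theta_s(q)$, and the maximum is attained at a mixture of i.i.d.\ laws. Moreover, (\ref{formula}) then also holds with the maximum taken over all fixed points.

(Proof) A row annihilates $s$ vectors of joint type $q$ with probability $2^{-s}\sum_S(1-2p)^{nq_S}$. The method of types gives the first formula.

For a fixed point $\mu$, put $q(\ve\sigma)=E\prod_l\frac{1+t\sigma_l}2$ and $\omega(\ve\sigma)=E\prod_l\frac{1+u\sigma_l}2$. Equation (\ref{fp}) gives $q=q^0V^{-1}\exp(\alpha k(\omega/W-1))$. Also $\sum_{\ve\sigma}q\omega=X$ and $W=2^{-s}\sum_Se^{-2kq_S}$. Hence $\Phi_s(\mu)=\Theta_s(q)\le\Lambda(s)$. By Theorem~\ref{main}, equality holds for some $\mu$. \qed
\end{corollary}

\begin{example}
For $s=1$, with $h$ the binary entropy, we get
\[
\Lambda(1)=\max_{0\le\ell\le1}\Big[h(\ell)+\ell\ln\epsilon+(1-\ell)\ln(1-\epsilon)+\alpha\ln\frac{1+e^{-2k\ell}}2\Big].
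\]
After division by $\ln2$, this is the exponent that \cite[Theorem 1]{Wad} gives for the Bernoulli ensemble. \qed
\end{example}

\begin{remark}
For non-integer $s$, we do not know whether the restriction to endogenous fixed points changes the maximum. If (\ref{fp}) has only one solution, Theorem~\ref{main} shows that this solution is endogenous. \qed
\end{remark}

\section{Variance and tail of undetected error probability}

The assumptions of Theorem~\ref{main} remain in force.

\subsection{Variance}

\begin{corollary}\label{cor:var}
The function $\Lambda(s)/s$ is strictly increasing. Its limit $\Lambda_0$ as $s\downarrow0$ is the limit in probability of $n^{-1}\ln P_U$. In particular, $\Lambda_0<\Lambda(1)$, and
\[
\lim_{n\to\infty}\frac1n\ln\Var(P_U)=\Lambda(2)>2\Lambda(1).
\]
(Proof) The rows are independent, so Lemma~\ref{del} and the bounded difference inequality give
\[
sE[\ln Z]\le\ln E[Z^s]\le sE[\ln Z]+s^2m(\ln2)^2/8,
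\]
and show that $n^{-1}\ln Z$ concentrates. Hence $n^{-1}\ln Z\to\Lambda_0$ in mean and in probability. With probability tending to one, $H$ has a zero column, and then $\epsilon Z\le P_U\le Z$.

Obtain $H^\delta$ from $H$ by replacing each row by zero, independently with probability $\delta$. The relative entropy of the law of $H^\delta$ with respect to that of $H$ is at most $m\delta^2(1-p)^{-n}$, by the $\chi^2$ bound for each row. Now restore the rows one at a time. No step increases $Z$. A row having a 1 in a column of weight one of $H$ multiplies $Z$ by at most $1-\epsilon$. A given row has this property with probability tending to $1-\exp(-ke^{-\alpha k})>0$. The Gibbs variational inequality therefore gives
\[
\Lambda(s)\ge s\Lambda_0+cs\delta-c'\delta^2
\]
with constants $c,c'>0$. Taking $\delta$ small shows that $\Lambda(s)>s\Lambda_0$ for every $s>0$.

The function $\Lambda$ is convex and $\Lambda(0+)=0$. If $\Lambda(s)/s$ took the same value twice, $\Lambda$ would be linear near 0, which contradicts $\Lambda(s)>s\Lambda_0$. Thus $\Lambda(2)>2\Lambda(1)$, and the statement on the variance follows. \qed
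\end{corollary}

\begin{example}
By Corollary~\ref{cor:int}, the exponent of the variance is the maximum of
\[
-\sum_iq_i\ln q_i+2\ell\ln\epsilon+2(1-\ell)\ln(1-\epsilon)+\alpha\ln\frac{1+2e^{-2k\ell}+e^{-2kw}}4
\]
over the probability vectors $q=(1-\ell-w/2,\ w/2,\ w/2,\ \ell-w/2)$. This maximum has two variables, in place of the four in \cite{Wad}. \qed
\end{example}

\subsection{Probability of a poor matrix}

\begin{corollary}
Let $s>0$ be a point at which $\Lambda$ is differentiable (all but countably many $s$ are), and put $y=\Lambda'(s)$. There is a sequence $\delta_n\to0$ such that
\[
\lim_{n\to\infty}\frac1n\ln\Pr\big[P_U\ge e^{n(y-\delta_n)}\big]=\Lambda(s)-sy .
\]
(Proof) Markov's inequality gives the upper bound. Under the law with density $P_U^s/E[P_U^s]$, the Chernoff bound and differentiability at $s$ give $n^{-1}\ln P_U\to y$ in probability. Choose $\delta_n\to0$ so that $|n^{-1}\ln P_U-y|\le\delta_n$ has probability at least $1/2$ under this law. Removing the density gives the lower bound. \qed
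\end{corollary}

\section{Appendix}

By Lemma~\ref{poi}, it suffices to study $E[Z(G_n)^s]$. After three preparatory lemmas, we prove the upper and the lower bound in (\ref{formula}).

\subsection{Preparation of the proof}

\subsubsection{Correlation inequalities}
Allow bit $i$ to have its own crossover probability $\epsilon_i\in(0,1/2]$. Put $\sigma_i=(-1)^{e_i}$, let $\langle\cdot\rangle$ denote expectation given $H\ve e^t=0$, and write $t_i=\langle\sigma_i\rangle$. This conditional law is the limit, as $J\to\infty$, of Ising measures with weights $\exp(\sum_ih_i\sigma_i+J\sum_c\prod_{i\sim c}\sigma_i)$, where $h_i\ge0$. The Griffiths--Kelly--Sherman inequalities \cite{KS} for Ising measures with nonnegative couplings state that, for any products of spins $\sigma_S$ and $\sigma_{S'}$,
\begin{equation}\label{gks}
\langle\sigma_S\rangle\ge0,\qquad\langle\sigma_S\sigma_{S'}\rangle\ge\langle\sigma_S\rangle\langle\sigma_{S'}\rangle .
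\end{equation}

Write $\epsilon_i=1/(2+e^{b_i})$ with $b_i\in\mathbb R$, and let $H_A$ be the submatrix with column set $A$. Then
\begin{equation}\label{rc}
\tilde Z(\ve b):=\frac Z{\prod_i\epsilon_i}=\sum_{\ve x\in C(H)}\prod_i\big(1+e^{b_i}I[x_i=0]\big)=\sum_Ae^{\sum_{i\notin A}b_i}\,2^{|A|-\rank H_A}.
\end{equation}
The function $\ln\tilde Z$ is convex, with partial derivatives
\begin{equation}\label{theta}
\theta_i(\ve b)=\beta_i\,\frac{1+t_i}2,\qquad\beta_i=\frac{e^{b_i}}{1+e^{b_i}} .
\end{equation}
By (\ref{gks}), each $\theta_i$ is nondecreasing in every coordinate of $\ve b$. A scalar argument will stand for a constant vector.

\subsubsection{Rank and matching number}
Let $\nu(A)$ be the size of a largest matching between $A$ and the checks. Expanding a nonzero minor shows that $\rank H_A\le\nu(A)$. Put
\[
d(G)=\max_A\big(\nu(A)-\rank H_A\big).
\]
For typical sparse matrices, rank and matching number agree asymptotically \cite{Lel,CEG}. We need this for all $A$ at once, with a failure probability smaller than any exponential.

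\begin{lemma}\label{rank}
For every $\delta>0$ and every integer $r\ge1$,
\[
\Pr[d(G_n)\ge\delta n]\le(1+k)^m(n+1)^{2^r}2^{-r\delta n}.
\]
(Proof) Let $B$ be a fixed $j\times j$ binary matrix with $j\le n$, and let $P$ be a uniform permutation matrix. For $x\in(F_2^r)^j$, the sequence $Px$ is uniform on the type class of $x$. So each type class contributes at most 1 to
\[
E\big[|\ker(B+P)|^r\big]=\sum_x\Pr[Px=Bx].
\]
This sum is thus at most $(n+1)^{2^r}$. By Markov's inequality, $B+P$ has nullity at least $\delta n$ with probability at most $\xi=(n+1)^{2^r}2^{-r\delta n}$.

If $d(G_n)\ge\delta n$, there is a matching whose rows and columns form a square submatrix of nullity at least $\delta n$. Count such matchings by the Mecke formula for Poisson variables. A prescribed matching of size $j$ contributes a factor $(k/n)^j$, and its edges are added to an independent copy of $G_n$. This adds a permutation matrix to the submatrix. The expected count is therefore at most
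\[
\sum_j\binom mj\binom nj j!\,(k/n)^j\,\xi\le(1+k)^m\xi .
\]
\qed
\end{lemma}

\subsubsection{Locality of the marginals}
The next proof combines the sequential perturbation formula of Hazan and Jaakkola \cite{HJ} with the threshold rounding that underlies the Lov\'asz extension \cite{Lov}.

\begin{lemma}\label{local}
Let $G$ be any Tanner graph, with edge set $\cal E$. Let $b\in\mathbb R$ and $\eta>0$, and let $L$ be a positive integer. There are numbers $\phi_i$, depending on $i$ only through the isomorphism class of the rooted ball of radius $L$ around $i$ in $G$, such that
\[
\sum_i|\phi_i-\theta_i(b)|\le\sum_i\big(\theta_i(b+2\eta)-\theta_i(b)\big)+\frac{d(G)+|{\cal E}|/\sqrt L}\eta .
\]
(Proof) Define $Y(\ve b)$ by the last sum in (\ref{rc}), with $\nu(A)$ in place of the rank. Then $Y\le\tilde Z\le2^{d(G)}Y$. Put $b^\circ=b+\eta$. We shall construct $\phi_i$ such that, for every vector $\ve b'$,
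\begin{equation}\label{sub}
\ln Y(\ve b')\ge\ln Y(b^\circ)+\sum_i(b_i'-b^\circ)\phi_i-|{\cal E}|/\sqrt L .
\end{equation}
This suffices. Indeed, take $b_i'=b^\circ+\eta\varsigma_i$, where $\varsigma_i$ is the sign of $\phi_i-\theta_i(b)$. The mean value theorem for $\ln\tilde Z$ gives
\[
\sum_i\varsigma_i\phi_i\le\sum_i\varsigma_i\theta_i(\ve b'')+\frac{d(G)+|{\cal E}|/\sqrt L}\eta
\]
for some $\ve b''\in[b,b+2\eta]^n$. Subtracting $\sum_i\varsigma_i\theta_i(b)$ and using the monotonicity of $\theta_i$ proves the lemma.

\emph{A variational form of $Y$.} For $a,v\in[0,1]^n$ and $y\in[0,1]^m$, put
\[
{\rm cost}(a,v,y)=\sum_cy_c+\sum_i(a_i-v_i)_++\sum_{(c,i)\in\cal E}(v_i-y_c)_+ .
\]
If $a$ is the indicator of $A$, the minimum over binary $v,y$ equals $\nu(A)$, by K\"onig's theorem. To see this, note that any binary $v,y$ give a vertex cover of the edges at $A$ of size at most the cost: take the checks with $y_c=1$, the variables with $a_i>v_i$, and the variable ends of the edges with $v_i>y_c$. Conversely, given a minimum cover, let $y$ mark its checks and let $v$ mark the variables of $A$ outside it.

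Give the variables independent labels $(U_i,\gamma_i)$, where $U_i$ is uniform on $[0,1]$ and $\gamma_i$ is an independent standard logistic variable. Call a function $a$ of the labels \emph{adapted} if each $a_i$ depends only on the $U$'s and on those $\gamma_{i'}$ with $U_{i'}\le U_i$. Put
\[
\Pi_{\ve b}(a,v,y)=\sum_i\big[b_i(1-a_i)+(\gamma_i+\ln2)a_i\big]-(\ln2)\,{\rm cost}(a,v,y).
\]
We have $E\max(x,x'+\gamma_i)=\ln(e^x+e^{x'})$. Backward induction in the order of the $U_i$ therefore gives
\begin{equation}\label{ctrl}
\ln Y(\ve b)=\max E[\Pi_{\ve b}(a,v,y)].
\end{equation}
The maximum is over binary functions $a,v,y$ of the labels, with $a$ adapted and $v,y$ unrestricted. For $[0,1]$-valued arguments, $\Pi_{\ve b}$ is the average over $q\in[0,1]$ of its values at the rounded vectors $I[a>q]$, $I[v>q]$, $I[y>q]$. Rounding preserves adaptedness. Hence $E[\Pi_{\ve b}]\le\ln Y(\ve b)$ also holds for $[0,1]$-valued $a,v,y$ with $a$ adapted.

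\emph{Local averaging.} Take an optimal $(a,v,y)$ in (\ref{ctrl}) for $b^\circ$, and let $1\le\ell\le L$. For a uniformly random variable $i$, let $\bar a_i$ and $\bar v_i$ be the conditional expectations of $a_i$ and $v_i$ given the isomorphism class of the labelled rooted ball of radius $\ell$ around $i$. Define $\bar y_c$ in the same way for checks.

Explicitly, $\bar a_i$ is an average over all rooted isomorphisms from the ball of $i$ to the ball of some $i'$. Each term is the expectation of $a_{i'}$ given that the ball of $i'$ carries the transported labels. No term depends on a $\gamma$ whose $U$ exceeds $U_i$. So $\bar a$ is adapted.

Passing to $(\bar a,\bar v,\bar y)$ preserves the expected sums of $a_i$, $\gamma_ia_i$ and $y_c$. By Jensen's inequality, it does not increase $E\sum_i(a_i-v_i)_+$.

For the edge terms, choose an edge $(c,i)$ uniformly at random. Let ${\cal V}_\ell$ be generated by the class of the labelled ball of radius $\ell$ around $i$, with this edge distinguished. Let ${\cal F}_\ell$ be generated in the same way by the union of the two balls around $i$ and $c$. Then ${\cal V}_\ell\subseteq{\cal F}_\ell\subseteq{\cal V}_{\ell+1}$. The ball determines the degree of $i$, so the bias by degree does not affect conditional expectations, and $E[v_i\mid{\cal V}_\ell]=\bar v_i$. Orthogonality of martingale increments gives
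\[
\sum_{\ell=1}^LE\big[(E[v_i\mid{\cal F}_\ell]-\bar v_i)^2\big]\le1/4 ,
\]
and the same bound holds for $y_c$. Thus, for some $\ell\le L$, the two mean absolute differences have sum at most $1/\sqrt L$. For this $\ell$, Jensen's inequality given ${\cal F}_\ell$ yields
\[
E(\bar v_i-\bar y_c)_+\le E(v_i-y_c)_++1/\sqrt L .
\]
Therefore $E[\Pi_{b^\circ}(\bar a,\bar v,\bar y)]\ge\ln Y(b^\circ)-|{\cal E}|/\sqrt L$. Using the same triple for $\ve b'$ proves (\ref{sub}) with $\phi_i=1-E[\bar a_i]$, where the expectation is over the labels. \qed
\end{lemma}

\subsubsection{A Bethe lower bound}

\begin{lemma}\label{bethe}
Let $0<\delta<1$, and assign numbers $t_e,u_e\in[0,1-\delta]$ to each edge $e=(c,i)$ of a Tanner graph $G$. Let $t_e'$ be the value of $g$ on the $u$'s of the other edges at $i$. Let $u_e'$ be the product of the $t$'s of the other edges at $c$. Then
\begin{align*}
\ln Z(G)\ge{}&\sum_i\ln\zv\big((u_e)_{e\ni i}\big)+\sum_c\ln\zc\big((t_e)_{e\ni c}\big)-\sum_e\ln\ze(t_e,u_e)\\
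&-\ln(2/\delta)\sum_e\big(|t_e-t_e'|+|u_e-u_e'|\big).
\end{align*}
(Proof) Put $J_e=\tanh^{-1}t_e+\tanh^{-1}u_e\le\ln(2/\delta)$. To \emph{cut} $e$ with parameter $h\in[0,J_e]$, attach $e$ to a new spin $\sigma'$ instead of $\sigma_i$, and multiply the weight of a configuration by
\[
\frac{\exp(h\sigma'+(J_e-h)\sigma_i)}{2\cosh J_e}.
\]
All fields stay nonnegative, so (\ref{gks}) applies after any number of cuts. We claim that $h$ can always be chosen so that the total weight does not increase.

Let $Z_{++},Z_{+-},Z_{-+},Z_{--}$ be the weights of the four values of $(\sigma_i,\sigma')$ before the new factor is included. The weight before cutting is $Z_{++}+Z_{--}$. Writing $J=J_e$ and $x=2h-J$, we need some $x\in[-J,J]$ with
\begin{equation}\label{cut}
Z_{+-}e^{-x}+Z_{-+}e^{x}\le Z_{++}e^{-J}+Z_{--}e^{J}.
\end{equation}
By symmetry, assume $Z_{+-}\ge Z_{-+}$. From (\ref{gks}) we have $Z_{+-}Z_{-+}\le Z_{++}Z_{--}$. We also have $Z_{+-}\le Z_{++}$, since $\langle\sigma'\rangle+\langle\sigma_i\sigma'\rangle\ge0$.

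If $Z_{+-}\le e^{2J}Z_{-+}$, the left side of (\ref{cut}) attains the value $2\sqrt{Z_{+-}Z_{-+}}$ on $[-J,J]$. This is at most $2\sqrt{Z_{++}Z_{--}}$, which is at most the right side. Otherwise take $x=J$. Then $e^{2J}Z_{-+}<Z_{++}$, and
\[
(Z_{-+}-Z_{--})e^J\le\frac{Z_{-+}e^J}{Z_{++}}(Z_{++}-Z_{+-})\le(Z_{++}-Z_{+-})e^{-J},
\]
which is (\ref{cut}). This proves the claim.

Cut all edges in turn. We obtain $\ln Z(G)\ge\min F(\ve h)$ over $\ve h\in\prod_e[0,J_e]$, where $F$ is the logarithm of the fully cut weight. The function $F$ is convex. At $h_e=\tanh^{-1}t_e$, it equals the first line of the asserted bound, and
\[
\frac{\partial F}{\partial h_e}=\frac{t_e+u_e'}{1+t_eu_e'}-\frac{t_e'+u_e}{1+t_e'u_e}.
\]
The function $(t+u)/(1+tu)$ is 1-Lipschitz in each argument on $[0,1]^2$. The tangent plane of $F$ at this point gives the result. \qed
\end{lemma}

\begin{remark}
A Bethe lower bound for weight enumerators was stated by Ruozzi \cite{Ruo}. We gave a separate proof because the rank inequality for graph covers used there \cite[Lemma 5.5]{Ruo} can fail. The binary matrix with rows $110$, $111$, $011$ is invertible. Its 3-cover with a 3-cycle $P$ in position $(1,2)$, $P^2$ in position $(2,3)$ and identity blocks at its other nonzero entries has block determinant $I+P+P^2$, which is singular. Minimization over the splitting of an edge field appears in \cite{SV}. \qed
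\end{remark}

\subsection{Proof of Theorem \ref{main}: upper bound}

Let $F_n(b)=\ln E[Z(G_n)^s]$ at crossover probability $1/(2+e^b)$. Put $F_0=0$ and $\bar\Lambda(b)=\limsup_nF_n(b)/n$. From now on, $b$ corresponds to the given $\epsilon$. We shall find an endogenous fixed point with $\Phi_s(\mu)\ge\bar\Lambda(b)$. The comparison of systems of different sizes follows the idea of Aizenman, Sims and Starr \cite{ASS}.

\subsubsection{Choice of a subsequence}
By (\ref{rc}), the function $\tilde\Lambda(b')=\bar\Lambda(b')+s\ln(2+e^{b'})$ is a finite upper limit of convex functions. It is therefore convex and continuous.

Put $b_j=b+1/j$. The sequence $F_n(b_j)-n(\bar\Lambda(b_j)-j^{-2})$ is unbounded above in $n$, so it has infinitely many records. Choose a record $n=n_j\ge j^2$ so large that $F_n(b)\le n(\bar\Lambda(b)+j^{-2})$. Then
\begin{equation}\label{rec}
F_n(b_j)-F_{n'}(b_j)\ge(n-n')(\bar\Lambda(b_j)-j^{-2}),\qquad0\le n'<n .
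\end{equation}

Below, $G=G_{n_j}$, the channel parameter is $b_j$, and limits are taken as $j\to\infty$. The \emph{tilted law} of a random graph is its law reweighted by $Z^s$. Write $Q$ for the tilted law of $G$.

Let $\psi(b')=n^{-1}\ln\tilde Z(b')$, which is convex and 1-Lipschitz. For $j\ge1/\eta$, put
\[
\Delta(\eta)=\frac{\psi(b+3\eta)-\psi(b)}{3\eta}-j\big(\psi(b_j)-\psi(b)\big)\ge0 .
\]
Jensen's inequality gives
\[
sE_Q[\psi(b')-\psi(b_j)]\le\frac1n\ln\frac{E[\tilde Z(b')^s]}{E[\tilde Z(b_j)^s]} .
\]
Apply this with $b'=b$ and with $b'=b+3\eta$, and use (\ref{rec}) with $n'=0$. The result is
\[
\limsup_j\,sE_Q[\Delta(\eta)]\le\frac{\tilde\Lambda(b+3\eta)-\tilde\Lambda(b)}{3\eta}-\tilde\Lambda'(b+).
\]
The right side tends to 0 with $\eta$. By convexity, $\psi'(b_j+\eta)-\psi'(b_j)\le3\Delta(\eta)$. Hence
\begin{equation}\label{flat}
\lim_{\eta\downarrow0}\limsup_jE_Q\big[\psi'(b_j+\eta)-\psi'(b_j)\big]=0 .
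\end{equation}

For fixed $x,y$, let $G^{x,y}$ be $G$ with $x$ specified variables and $y$ specified checks deleted. By Lemma~\ref{del}, the deletion changes $\Delta(\eta)$ by $O(j/n)=o(1)$. Also, the tilted law of $G^{x,y}$ has density at most $2^{s(x+y)}$ with respect to its law under $Q$. So (\ref{flat}) holds for each $G^{x,y}$ under its own tilted law.

\subsubsection{Decorrelation}
Fix one of these graphs. Choose $A$ with probability proportional to its term in (\ref{rc}), and let $N$ be the number of variables outside $A$. Then $E[N]=n\psi'(b_j)$ and $\ln E[e^{\eta N}]\le\eta n\psi'(b_j+\eta)$. The Chernoff bound gives
\[
\Var(N/n)\le2E(N/n-\psi'(b_j))_+\le2\big(\psi'(b_j+\eta)-\psi'(b_j)\big)+\frac2{n\eta}.
\]
Given the codeword $\ve x$ in (\ref{rc}), $N$ is binomial. The number of trials is the number of zeros of $\ve x$, and the success probability is $\beta=e^{b_j}/(1+e^{b_j})$. Thus
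\[
\chi:=n^{-2}\sum_{i,i'}\Cov(\sigma_i,\sigma_{i'})\le4\beta^{-2}\Var(N/n).
\]
By (\ref{flat}), the tilted mean of $\chi$ tends to 0. All these covariances are nonnegative. So, for any function $\varphi$ of the spins with $|\varphi|\le1$, the Cauchy--Schwarz inequality with suitable signs $\varsigma_i$ gives
\begin{equation}\label{dec}
\frac1n\sum_i|\Cov(\varphi,\sigma_i)|=\Cov\Big(\varphi,\frac1n\sum_i\varsigma_i\sigma_i\Big)\le\sqrt\chi .
\end{equation}
Apply (\ref{dec}) repeatedly to products of spins. It follows that the joint law of any fixed number of uniformly chosen spins is within $o(1)$ of the product of its marginals, in tilted mean (compare \cite{BCO,BCM}).

\subsubsection{Attaching a finite graph}
Let $\mu_G$ be the empirical distribution of the marginals $t_i$ of $G$. On the compact space of probability measures on $[0,1]$, consider the finite measures
\[
E\big[Z(G^{x,y})^s;\ \mu_{G^{x,y}}\in\cdot\,\big]\big/E[Z(G)^s].
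\]
Their masses are at most $2^{s(x+y)}$. Pass to a subsequence along which they converge weakly to measures $M^{x,y}$ for all $x,y$. Then $M=M^{0,0}$ is a probability measure.

Let $\Gamma$ be a fixed finite Tanner graph with inner and boundary variables. Define $z_\Gamma$ as for trees, and let $g_\Gamma$ be the conditional mean at a specified inner variable $o$, if there is one. Form $G^+$ by identifying the boundary variables with distinct uniformly chosen variables of $G^{x,y}$.

We have $Z(G^+)=Z(G^{x,y})\langle\varphi\rangle$, where $\varphi$ is the probability that the checks of $\Gamma$ hold given the boundary spins. By Lemma~\ref{del}, $\langle\varphi\rangle\ge2^{-m_\Gamma}$. The marginal of an old variable $i$ changes by $\Cov(\varphi,\sigma_i)/\langle\varphi\rangle$. So $\mu_{G^+}$ and $\mu_{G^{x,y}}$ are asymptotically equal, by (\ref{dec}). The boundary spins are asymptotically independent, and their means are asymptotically an i.i.d.\ sample from $\mu_{G^{x,y}}$. Hence, for continuous $\zeta$ and $f$,
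\begin{equation}\label{att}
\frac{E[Z(G^+)^s\zeta(\mu_{G^+})f(t_o)]}{E[Z(G)^s]}\to\int M^{x,y}(d\mu)\,\zeta(\mu)\int z_\Gamma^s\,f(g_\Gamma)\prod_i\mu(dt_i).
\end{equation}
The same holds with two specified inner variables, or with none.

We also need a bound for negligible events. Suppose that an event is decided by successively exposing the edges at $r$ vertices of $G^{x,y}$, where $r$ may be random. Deleting those vertices leaves a fresh graph of the form $G^{x',y'}$. By Lemma~\ref{del},
\begin{equation}\label{ui}
E[Z(G^{x,y})^s;\text{ event}]\le2^{s(x+y)}E[2^{sr};\text{ event}]\,E[Z(G)^s].
\end{equation}

Exposing one check and using (\ref{att}) gives $M^{x,y}=W(\mu)M^{x,y+1}$. Exposing one variable and its checks gives
\[
M^{x,y}=\sum_T{\sf P}_1(T)\Big(\int z_T^s\prod_i\mu(dt_i)\Big)M^{x+1,y+m_T}=V(\mu)M^{x+1,y}.
\]
In both cases, (\ref{ui}) controls large degrees and repeated vertices, since Poisson variables have all exponential moments. Therefore
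\begin{equation}\label{Mxy}
M^{x,y}=V^{-x}W^{-y}M .
\end{equation}

\subsubsection{The limits are endogenous fixed points}
For a tree $T$ in the support of ${\sf P}_L$ and continuous $f$, put $\rho^\mu_L(T,f)=\int f(g_T)\,\rho^\mu_L(T,d\ve t)$. This is continuous in $\mu$. We claim that
\begin{equation}\label{emp}
\frac1n\sum_iI[\text{the ball of radius $2L$ around $i$ is isomorphic to }T]\,f(t_i)-\rho_L^{\mu_G}(T,f)\to0\quad\text{in }L^2(Q).
\end{equation}
Before tilting, the ball around a given variable is isomorphic to $T$ with probability tending to ${\sf P}_L(T)$. Given this event, $G$ is distributed as $G^{n_T,m_T}$ with $T$ attached. For two variables, the same holds with two disjoint copies of $T$, and intersecting copies are negligible by (\ref{ui}). Expand the square in (\ref{emp}) and apply (\ref{att}) and (\ref{Mxy}). The two square terms and the mixed product all have expectation tending to $\int\rho_L^\mu(T,f)^2\,dM$. This proves the claim.

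Take $L=1$ and $f\ge0$, and sum (\ref{emp}) over finite sets of trees. This gives $\sum_T\rho_1^\mu(T,f)\le\int f\,d\mu$ for $M$-almost every $\mu$. Both sides are integrals against probability measures, so these measures coincide. Thus $M$-almost every $\mu$ is a fixed point.

Next, we have
\[
v_L(\mu)=\sum_T\Big[\rho_L^\mu(T,t^2)-\frac{\rho_L^\mu(T,t)^2}{\rho_L^\mu(T,1)}\Big],
\]
a sum of nonnegative continuous terms. By (\ref{emp}), each finite partial sum is approximated by its empirical counterpart. That counterpart is at most $n^{-1}\sum_i(t_i-\tau_i)^2$, for any numbers $\tau_i$ that depend only on the class of the ball of radius $2L$.

In view of (\ref{theta}), take $\tau_i$ to be $2\phi_i/\beta-1$ clipped to $[0,1]$, with $\phi_i$ from Lemma~\ref{local} at $b_j$. The density of $Q$ is at most $2^{sm}$. So Lemma~\ref{rank}, with $r$ large, gives $d(G)/n\to0$ in $Q$-probability. Similarly, Poisson tails give $Q[|{\cal E}|>c_1n]\to0$ for some constant $c_1$. With another constant $c_2$, we obtain
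\[
\int v_L\,dM\le c_2\Big(\limsup_jE_Q\big[\psi'(b_j+2\eta)-\psi'(b_j)\big]+\frac{c_1}{\eta\sqrt L}\Big).
\]
Let $L\to\infty$ and then $\eta\downarrow0$, using (\ref{flat}). Since $v_L$ is nonincreasing, $M$-almost every $\mu$ is endogenous.

\subsubsection{Value of the functional}
Fix a positive integer $N$. The graph $G_{n-N}$ has $m-y$ checks, where $|y-\alpha N|<1$. Along a further subsequence, $y$ is constant. This graph is distributed as $G^{N,y}$ together with a Poisson number of extra uniform edges, whose mean is $(m-y)kN/n\to\alpha kN$.

Given that there are $r$ extra edges, they meet distinct checks with probability tending to one. Each of those checks has, in the limit, $1+{\rm Poisson}(k)$ uniformly chosen neighbors. By (\ref{att}), this case has normalized weight at least $\int X^r\,dM^{N,y+r}$ in the limit. Sum over $r$ by Fatou's lemma and use (\ref{Mxy}):
\[
\liminf_je^{F_{n-N}(b_j)-F_n(b_j)}\ge\int V^{-N}W^{-y}e^{\alpha kN(X/W-1)}\,dM\ge2^{-s}\int e^{-N\Phi_s(\mu)}\,dM .
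\]
By (\ref{rec}) and the continuity of $\bar\Lambda$, the left side is at most $e^{-N\bar\Lambda(b)}$. This holds for every $N$, so $\Phi_s(\mu)\ge\bar\Lambda(b)$ for $M$-almost every $\mu$. In particular, it holds for some endogenous fixed point.

\subsection{Proof of Theorem \ref{main}: lower bound}

Let $\mu$ be any endogenous fixed point. We show that $\liminf_nn^{-1}\ln E[Z(G_n)^s]\ge\Phi_s(\mu)$ by counting graphs whose neighborhoods follow $\rho_L^\mu$. The count uses a colored configuration model, as in Bordenave and Caputo \cite{BC}.

\subsubsection{Trees and stars}
The consistent measures $\rho_L^\mu$ define an infinite random tree $T$ with a number at each variable. By endogeny and martingale convergence, the number at the root is a measurable function $t(T)$ of the tree. Let $\lambda$ be the law of $T$. Let $\lambda'$ be the law of the tree $S$ rooted at a check that has ${\rm Poisson}(k)$ independent subtrees $T_i$ of law $\lambda$. Put $u(S)=\prod_it(T_i)$.

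A \emph{variable star} is a list $(S_1,\dots,S_D)$. Its law has density $w_{\rm v}$ with respect to a list of ${\rm Poisson}(\alpha k)$ independent samples from $\lambda'$. A \emph{check star} is a list $(T_1,\dots,T_K)$. Its law has density $w_{\rm c}$ with respect to a list of ${\rm Poisson}(k)$ independent samples from $\lambda$. Here
\[
w_{\rm v}=\frac{\zv^s}{VW^D},\qquad w_{\rm c}=\frac{\zc^s}W,\qquad w_{\rm e}(T,S)=\frac{\ze^s}W,
\]
with the $z$'s evaluated on the numbers $t(\cdot)$ and $u(\cdot)$. Write $E_{\rm v}$ and $E_{\rm c}$ for expectations under the two star laws. Both degrees have exponential moments. Apply (\ref{fact}) at generation 2. It shows that joining the trees of a variable star to a new root gives a tree $T$ of law $\lambda$, and that $t(T)=g(u(S_1),\dots,u(S_D))$ almost surely.

Each entry of a star is a half-edge. It has an incoming tree, which is the entry itself. It also has an outgoing tree, formed by joining the other entries to a root. So every half-edge carries a pair $(T,S)$. We have
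\[
\zv(u_1,\dots,u_D)=\zv(u_2,\dots,u_D)\,\ze\big(g(u_2,\dots,u_D),u_1\big),\qquad\zc(t_1,\dots,t_K)=\ze(t_1,t_2\cdots t_K).
\]
By the Mecke formula, the mean measure of the pairs is therefore
\[
\pi=\alpha k\,w_{\rm e}\,\lambda\otimes\lambda'
\]
for a variable star, and $\pi/\alpha$ for a check star. The mass of $\pi$ is $E_{\rm v}[D]=\alpha kX/W$. Define
\begin{align*}
\Psi&=E_{\rm v}[\ln\zv]+\alpha E_{\rm c}[\ln\zc]-\int\ln\ze\,d\pi,\\
I&=E_{\rm v}[\ln w_{\rm v}]+\alpha E_{\rm c}[\ln w_{\rm c}]-\int(\ln w_{\rm e}-1)\,d\pi-\alpha k .
\end{align*}
Substituting the densities gives
\begin{equation}\label{id}
s\Psi-I=\Phi_s(\mu).
\end{equation}

\subsubsection{Finite colorings}
Define the \emph{signature} of a rooted tree recursively. The level-0 signature is constant. The level-$(r+1)$ signature consists of the level-$r$ signature together with the number of child subtrees having each level-$r$ signature, each number capped at $r$. Every level takes finitely many values. By induction on depth, all levels together determine every finite truncation of a locally finite tree. Hence they generate its Borel $\sigma$-field.

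Fix a level $\ell$. The \emph{color} of a half-edge is the pair $y=(A,B)$ of level-$\ell$ signatures of $T$ and $S$. Within a star, the incoming signatures determine the outgoing ones. Let $\bar w_{\rm v},\bar w_{\rm c},\bar w_{\rm e}$ be the densities of the laws of the signatures, that is, the conditional expectations of $w_{\rm v},w_{\rm c},w_{\rm e}$ under the reference measures. Then
\[
\pi_y=q_y\bar w_{\rm e}(y),\qquad q_y=\alpha k\lambda(A)\lambda'(B).
\]
Only colors with $q_y>0$ occur. Define $I_\ell$ as $I$, with the barred densities. Jensen's inequality for the two star terms, and bounded martingale convergence for the edge term, give
\begin{equation}\label{Il}
\limsup_{\ell\to\infty}I_\ell\le I .
\end{equation}

\subsubsection{Counting graphs}
Draw $n$ variable stars and $m$ check stars independently, and retain only their incoming signatures. Call the resulting list $\xi$. With probability tending to one, it has the following properties:
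\begin{itemize}
\item each color $y$ occurs $n\pi_y\pm n^{2/3}$ times on each side;
\item all degrees are at most $n^{1/10}$;
\item the finitely many averages over stars used below are within $o(1)$ of their expectations.
\end{itemize}
Call such a list \emph{typical}. Its probability $p(\xi)$ satisfies
\[
\ln p(\xi)=-\alpha kn-km+n\sum_y\pi_y\ln(kq_y)+nE_{\rm v}[\ln\bar w_{\rm v}]+\alpha nE_{\rm c}[\ln\bar w_{\rm c}]-\sum_o\ln(\deg o)!+o(n),
\]
where $o$ runs over all stars.

On each side, keep the first $N_y=\lfloor n\pi_y-n^{2/3}\rfloor$ half-edges of color $y$ and discard the others. Match the kept half-edges of equal color. This can be done in $\prod_yN_y!$ ways. Each gives a different Tanner graph with ordered half-edges.

Order the half-edges at each vertex of $G_n$ uniformly at random. A specified ordered graph with $N$ edges then has probability $e^{-km}(k/n)^N/\prod_o(\deg o)!$. Discarding half-edges only decreases the factorials. By Stirling's formula, the graphs obtained from a typical $\xi$ therefore have total probability at least
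\begin{equation}\label{count}
p(\xi)\,e^{-nI_\ell+o(n)}.
\end{equation}

An ordered graph arises from only $e^{o(n)}$ typical lists. To see this, record the vertex, position and incoming signature of each of the $O(n^{2/3})$ discarded half-edges. There are $e^{o(n)}$ possible records. The graph and the record determine all signatures, by induction on the level. Indeed, an outgoing signature of level $r+1$ is a function of the other incoming signatures of level $r$, and on a kept edge the incoming signature at one end is the outgoing signature at the other.

Summing (\ref{count}) over typical lists shows that $G_n$ is one of the constructed graphs with probability at least $e^{-nI_\ell+o(n)}$.

\subsubsection{Bounding $Z$ on these graphs}
Fix $0<\delta<1$. To an edge of color $(A,B)$, assign
\[
t_e=\min\{E_\lambda[t\mid A],1-\delta\},\qquad u_e=\min\{E_{\lambda'}[u\mid B],1-\delta\},
\]
and apply Lemma~\ref{bethe}. The discarded half-edges change its right side by $O(n^{2/3+1/10})$. Apart from this, the right side is a sum of functions of single stars, each bounded by a constant times one plus the degree. So every constructed graph satisfies
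\[
n^{-1}\ln Z\ge\Psi_{\ell,\delta}-\ln(2/\delta)\,r_{\ell,\delta}-o(1).
\]
Here $\Psi_{\ell,\delta}$ is $\Psi$ evaluated on the assigned numbers, and
\[
r_{\ell,\delta}=E_{\rm v}\sum_e|t_e-t_e'|+\alpha E_{\rm c}\sum_e|u_e-u_e'| .
\]

As $\ell\to\infty$, the assigned numbers converge almost surely to $\min\{t(T),1-\delta\}$ and $\min\{u(S),1-\delta\}$. The functions $t(\cdot)$ and $u(\cdot)$ satisfy the two update rules exactly, and both rules are 1-Lipschitz in each argument. By dominated convergence,
\[
\limsup_{\ell\to\infty}r_{\ell,\delta}\le\delta\big(E_{\rm v}[D^2]+\alpha E_{\rm c}[K^2]\big),\qquad\lim_{\delta\downarrow0}\lim_{\ell\to\infty}\Psi_{\ell,\delta}=\Psi .
\]
Combining the probability of the constructed graphs with the bound on $Z$ gives
\[
\liminf_n\frac1n\ln E[Z(G_n)^s]\ge s\big(\Psi_{\ell,\delta}-\ln(2/\delta)\,r_{\ell,\delta}\big)-I_\ell .
\]
Let $\ell\to\infty$ and then $\delta\downarrow0$. By (\ref{Il}) and (\ref{id}), the lower limit is at least $\Phi_s(\mu)$.

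This holds for every endogenous fixed point. The upper bound provides one for which $\Phi_s(\mu)$ is at least the upper limit. Hence the limit exists and equals the maximum in (\ref{formula}). \qed

\end{document}
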